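# A TWO-TURNPIKE THEOREM FOR RISK-AVERSE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haskell and Jain minimize the expected discounted cost of a Markov decision process (MDP) subject to an increasing convex dominance constraint on the total cost. We ask which actions the solutions can use as the benchmark ranges over all distributions. These solutions include the optimal policies for every strictly increasing convex utility. In a finite MDP they all follow one pattern: worst-case optimal actions first, and risk-neutral optimal actions afterwards. The number of exceptions is almost surely finite. Over the first $T$ periods its expectation is $O(\log T)$, with a constant that does not depend on the preferences, and the logarithm is attained. If worst-case optimal play is never riskless, the total number of exceptions has a geometric tail, again uniformly over preferences. If worst-case optimal actions are also unique, every solution is almost surely risk-neutral from some time on. Both conditions hold for almost all costs when no transition is deterministic. We assume no smoothness and no constraint qualification, and we prove versions of the counting bounds on Borel spaces.

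**Keywords:** Markov decision processes, stochastic dominance constraints, turnpike theorems, ultimate stationarity, conditional value-at-risk.

**AMS Subject Classification:** 90C40, 60E15, 91B16, 90C34.

## 1. Introduction.

Take a discounted MDP, and let $C^\pi$ be the total cost $\sum_{t\ge0}\gamma^tc(s_t,a_t)$ under a policy $\pi$. Given a benchmark random variable $Y$, Haskell and Jain [11] study

$$\inf_\pi\left\{\mathbb E[C^\pi]\,:\,C^\pi\le_{icx}Y\right\},\tag{1.1}$$

where $\le_{icx}$ is the increasing convex order. They add the running cost and the discount level to the state and approximate (1.1) by linear programs in occupation measures. Expected utility and conditional value-at-risk (CVaR) are treated on the same augmented space.

The benchmark is an infinite-dimensional parameter, and a solution may randomize and depend on the history. One might therefore expect suitable benchmarks to produce almost any behavior. Our question is how much behavior they can produce: *what do the solutions of (1.1), over all $Y$, have in common?*

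Two criteria need no augmentation. Expected cost and worst-case cost each have a Bellman equation on the original states, with optimal action sets $A_N(s)$ and $A_W(s)$. A moderately risk-averse decision maker may prefer actions that belong to neither set. We show that no risk-averse preference can make much use of them. Define

$$M_T=\#\left\{t<T:\ a_t\notin A_W(s_t),\ \text{and } a_{t'}\notin A_N(s_{t'})\text{ for some }t\le t'<T\right\}.\tag{1.2}$$

Once these $M_T$ periods are deleted, the first $T$ actions form a block of worst-case optimal actions followed by a block of risk-neutral optimal actions. In particular, every action outside $A_N\cup A_W$ is counted.

Our main result is Theorem 5.4. Each finite MDP has constants $K<\infty$ and $\alpha<1$ such that, for every benchmark and every solution of (1.1), $M_\infty$ is almost surely finite and

$$\mathbb P\{M_T>k\}\le KT\alpha^k.$$

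If worst-case optimal play never removes all risk, the factor $T$ can be dropped. The preferences then decide when the passage between the two turnpikes happens, but the MDP alone bounds the number of steps spent on the way. If worst-case optimal actions are also unique, the passage is almost surely completed. Riskless play makes a real difference: in a betting model with the option of not betting, a convex utility can force $\log_2T-1$ exceptions with probability one (Theorem 6.1).

The difficulty is that the Lagrange multiplier of (1.1), which is a utility function, need not exist. When it does exist, it can have kinks and arbitrarily large curvature at all scales. We obtain a bound on the curvature from the decision maker's own choices. Anyone who accepts a chance of exceeding the cost that could be guaranteed reveals that marginal utility does not grow too quickly above that level. The region above it then splits into a few intervals on which the utility is nearly linear, and further risk-taking tends to confine the total cost to one of them.

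**Related Literature.** Turnpike theorems for risk-neutral MDPs go back to [16]. Augmentation by the running cost is used in [2, 4, 11]. In [8], utility functions are identified as the multipliers of dominance constraints, under a Slater-type condition. The approximation of efficient points by means of strictly positive functionals goes back to [1]. In [10], dominance constraints are placed on steady-state and discounted one-period reward distributions, which is a different problem from (1.1). CVaR is treated for undiscounted shortest path problems in [14].

The closest work concerns ultimate stationarity. For exponential utility, [13] shows that some optimal policy is stationary and risk-neutral optimal after a deterministic time; see also [6, 12]. A new proof and a study of this time are given in [3]. In [7], worst-case control arises as the limit of large exponential risk aversion. In [15], asymptotic risk neutrality is shown for a fixed twice continuously differentiable utility with positive derivative. The underlying idea, that discounting makes a smooth utility locally linear, is also behind our Lemma 3.3. Our Lemma 3.4 is related to the analysis of atoms of discounted sums in [5].

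Those turnpike results concern exponential utilities or a single smooth utility. Our bounds hold for all strictly increasing convex utilities at once, and also for constrained problems without multipliers. For exponential utility, [3, 13] additionally identify a single stationary tail policy, whereas we do not distinguish between tied risk-neutral actions. Example 6.2 shows that one kink already rules out a deterministic turnpike time.

## 2. Preliminaries.

This section fixes notation and describes the policies to which our results apply.

### 2.1. Discounted MDPs.

The model has Borel state and action spaces $\mathbb S$ and $\mathbb A$, feasible action sets $A(s)$ with a Borel graph and a measurable selector, a transition kernel $Q$, a measurable cost $c$, and a discount factor $\gamma\in(0,1)$. Costs are bounded. A positive affine change of costs does not affect our question, so we normalize them.

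**Assumption 2.1.** *$0\le c\le1-\gamma$.*

Policies are history-dependent and randomized. We freely let them use private randomization and remember its outcomes. This adds no new trajectory laws, since the conditional distributions of the action played given the past states and actions define an ordinary policy with the same law.

Fix an initial distribution. We write $\mathbb P,\mathbb E$ for the law and expectation under the policy $\pi$ being studied, and $\mathbb P^{\pi'}_s,\mathbb E_s^{\pi'}$ for a policy $\pi'$ started at $s$. Let $\mathcal F_t=\sigma(s_0,a_0,\dots,s_t,a_t)$, which includes the current action. Set

$$y_t=\sum_{i<t}\gamma^ic(s_i,a_i),\qquad C_t=\sum_{i\ge0}\gamma^ic(s_{t+i},a_{t+i})\in[0,1],\qquad C=C_0=y_t+\gamma^tC_t.$$

The two augmented variables of [11] determine the *window* $I_t=[y_t,y_t+\gamma^t]$. The windows are nested subintervals of $[0,1]$, and each contains $C$.

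### 2.2. Efficient policies.

We write $X\le_{icx}Y$ if $\mathbb Ev(X)\le\mathbb Ev(Y)$ for all increasing convex $v$. It suffices to test the functions $(x-\eta)_+$. We write $X\le_{st}Y$ if the inequality holds for all increasing $v$.

**Definition 2.2.** A policy $\pi$ is *efficient* if no policy $\pi'$ has both $C^{\pi'}\le_{icx}C^\pi$ and $\mathbb E[C^{\pi'}]<\mathbb E[C^\pi]$.

**Lemma 2.3.** *Let $\rho$ be a real-valued risk functional that is monotone for $\le_{icx}$.*

*(i) A policy is efficient if and only if it solves (1.1) for some $Y$.*

*(ii) For $\lambda>0$, every minimizer of $\lambda\mathbb E[C^\pi]+\rho(C^\pi)$ is efficient.*

*(iii) In a finite MDP, if $\rho(C^\pi)$ has a minimizer, then it has an efficient one.*

*Proof.* Solutions of (1.1) are efficient by transitivity, and an efficient $\pi$ solves (1.1) with $Y=C^\pi$. Part (ii) follows from the definition. For (iii), let $\pi_0$ be a minimizer. Policies form a compact product of simplices, on which $\mathbb Ev(C^\pi)$ is continuous for each continuous $v$. Hence (1.1) with $Y=C^{\pi_0}$ has a solution. It is efficient and still minimizes $\rho$. ∎

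Part (ii) covers mean-CVaR criteria with positive weight on the mean. It also covers every convex utility whose slopes on $[0,1]$ are bounded away from zero. Part (iii) covers CVaR itself and its mixtures.

### 2.3. Reference policies.

Fix two stationary policies $f$ and $g$. Let $V(s)=\mathbb E^f_s[C]$, and let $W:\mathbb S\to[0,1]$ be a Borel function with $\mathbb P_s^g\{C\le W(s)\}=1$ for all $s$. The intended choices are a risk-neutral optimal $f$ and a worst-case optimal $g$, but Sections 3 and 4 do not use their optimality. Switching to $g$ at time $t$ guarantees a total cost of at most

$$w_t=y_t+\gamma^tW(s_t)\in I_t.$$

Fix $0<\delta\le1/2$ and $0<q\le\delta/2$, and let $m$ be the least integer with $\gamma^m<\delta/8$.

**Definition 2.4.** A time $t$ is

- *costly* if $\mathbb E[C_t\mid\mathcal F_t]\ge V(s_t)+\delta$;
- *exposed* if $\mathbb P\{C_t\ge W(s_t)+\delta\mid\mathcal F_t\}\ge q$;
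- *dispersed* if $\mathbb P\{|C_t-x|\ge\delta/4\mid\mathcal F_t\}\ge q$ for every $x\in\mathbb R$.

We use regular conditional distributions. All three events belong to $\mathcal F_t$; for the last it suffices to check rational $x$. Statements about these events are understood to hold almost surely.

## 3. Supporting utilities.

Throughout this section and the next, $\pi$ is efficient. We first find a substitute for the missing Lagrange multiplier, and then draw three consequences.

Let $\mathcal U$ be the set of continuously differentiable convex functions on $[0,1]$ with $u'\ge1$. A *deviation* $(t,\pi')$ discards the action drawn at time $t$ and restarts from $s_t$ with the policy $\pi'$. Its gain is the $\mathcal F_t$-measurable random variable

$$R_t^{\pi'}(u)=\mathbb E[u(C)\mid\mathcal F_t]-\mathbb E^{\pi'}_{s_t}\left[u(y+\gamma^tC)\right]\Big|_{y=y_t}.$$

**Lemma 3.1.** *For any finite or countable list of deviations $(t_i,\pi_i)$, $i\ge1$,*

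$$\inf_{u\in\mathcal U}\ \sum_i2^{-i}\,\mathbb E\left[R_{t_i}^{\pi_i}(u)_+\right]=0.$$

*Proof.* Let $\mathcal X$ be the set of sequences $\chi=(\chi_i)$ with $\chi_i\in L^\infty(\mathcal F_{t_i},\mathbb P)$ and $0\le\chi_i\le1$. It is convex and compact in the product of the weak* topologies. Define

$$\Phi(\chi,u)=\sum_i2^{-i}\,\mathbb E\left[\chi_iR_{t_i}^{\pi_i}(u)\right].$$

The infimum in the statement equals $b=\inf_u\max_\chi\Phi$. By the minimax theorem of [9], the infimum and maximum can be exchanged for a function on a product of convex sets that is affine in each variable and continuous in the maximizing variable, provided that variable ranges over a compact Hausdorff set. These conditions hold here, because the series converges uniformly in $\chi$. So some $\chi$ satisfies $\Phi(\chi,u)\ge b$ for all $u\in\mathcal U$.

Let $\pi'$ draw the index $i$ with probability $2^{-i}$, follow $\pi$, and make the $i$th deviation with probability $\chi_i$. If no index is drawn, it follows $\pi$ forever. Then

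$$\mathbb Eu(C^\pi)-\mathbb Eu(C^{\pi'})=\Phi(\chi,u)\ge b,\qquad u\in\mathcal U.$$

Take $u(x)=x+\lambda v(x)$, with $v$ smooth, increasing and convex, and let $\lambda\to\infty$. This gives $\mathbb Ev(C^{\pi'})\le\mathbb Ev(C^\pi)$, so $C^{\pi'}\le_{icx}C^\pi$. The choice $u(x)=x$ shows that the mean falls by at least $b$. Efficiency forces $b=0$. ∎

Comparison with $g$ gives the first consequence.

**Lemma 3.2.** *For every $t$ and $0<\epsilon\le1$, we have $\mathbb P\{C_t\le W(s_t)+\epsilon\mid\mathcal F_t\}\ge\epsilon$. Every exposed time is dispersed.*

*Proof.* For $u\in\mathcal U$,

$$R_t^g(u)\ge\mathbb E[u(C)\mid\mathcal F_t]-u(w_t).\tag{3.1}$$

By Jensen's inequality and $u'\ge1$, we get $R^g_t(u)_+\ge(\mathbb E[C\mid\mathcal F_t]-w_t)_+$. Lemma 3.1 therefore gives $\mathbb E[C_t\mid\mathcal F_t]\le W(s_t)$.

The first claim is trivial if $W(s_t)+\epsilon\ge1$. Otherwise Markov's inequality bounds the complementary probability by $W(s_t)/(W(s_t)+\epsilon)\le1-\epsilon$.

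At an exposed time, $C_t$ thus falls in each of the half-lines $(-\infty,W(s_t)+\delta/2]$ and $[W(s_t)+\delta,\infty)$ with conditional probability at least $q$. Every $x$ is at distance at least $\delta/4$ from one of them. ∎

Next we compare with $f$. Given $u\in\mathcal U$ and $w\in[0,1]$, the *grid from $w$* consists of the points

$$x_0=w,\qquad x_j=\max\left\{x\in[w,1]:u'(x)\le(1+\delta)^ju'(w)\right\},\quad j\ge1.$$

We have $x_j=1$ for large $j$, and $u'(x_j)=(1+\delta)^ju'(w)$ whenever $x_j<1$.

**Lemma 3.3.** *If $t$ is costly and $I_t\subset[x_{j-1},x_j]$, then $R_t^f(u)\ge\frac34\delta\gamma^t(1+\delta)^{j-1}$.*

*Proof.* Since $x_{j-1}<1$, we have $u'(y_t)\ge(1+\delta)^{j-1}$ and $u'(y_t+\gamma^t)\le(1+\delta)u'(y_t)$.

Condition on $\mathcal F_t$. Let $X\in I_t$ be the total cost after switching to $f$, and let $v=y_t+\gamma^tV(s_t)$ be its mean. Then $\mathbb E(X-v)_+=\mathbb E(v-X)_+\le\gamma^t/4$, so

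$$\mathbb Eu(X)-u(v)\le\tfrac14\gamma^t\left(u'(y_t+\gamma^t)-u'(y_t)\right)\le\tfrac14\delta\gamma^tu'(y_t).$$

Because $t$ is costly, Jensen's inequality gives $\mathbb E[u(C)\mid\mathcal F_t]-u(v)\ge\delta\gamma^tu'(y_t)$. Subtract the two bounds. ∎

So, for a utility that nearly supports $\pi$, costly times need a grid point in the window. The last lemma shows that dispersed times tend to remove any given point from the window.

**Lemma 3.4.** *Let $\sigma_0,\dots,\sigma_n$ be stopping times with $\sigma_{j+1}\ge\sigma_j+m$, each dispersed when finite. If $X$ is $\mathcal F_{\sigma_0}$-measurable, then*

$$\mathbb P\left\{\sigma_n<\infty,\ |C-X|\le\gamma^{\sigma_n}\right\}\le(1-q)^n.$$

*Proof.* Let $B_j=\{\sigma_j<\infty,\ \operatorname{dist}(X,I_{\sigma_j})\le\gamma^{\sigma_j}\}\in\mathcal F_{\sigma_j}$. These events decrease, and $B_n$ contains the event in the statement. On $B_{j+1}$,

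$$|C-X|\le2\gamma^{\sigma_{j+1}}<\delta\gamma^{\sigma_j}/4.$$

Since $\sigma_j$ is dispersed, $\mathbb P(B_{j+1})\le(1-q)\mathbb P(B_j)$. ∎

## 4. Turnpike bounds on Borel spaces.

The bounds in this section depend on the MDP only through $\gamma$. For $T\le\infty$, let $N_T$ be the number of exposed times $t<T$ such that some time in $[t,T)$ is costly. Then $N_T\uparrow N_\infty$.

Let $\tau_0$ be the first exposed time, and let $\tau_{i+1}$ be the first exposed time at or after $\tau_i+m$, with $\inf\emptyset=\infty$. Every exposed time lies in one of the blocks $[\tau_i,\tau_i+m)$. Hence

$$N_T>nm\quad\Longrightarrow\quad\text{some time in }[\tau_n,T)\text{ is costly}.\tag{4.1}$$

### 4.1. Counting the exceptions.

The next lemma is the main estimate. No utility function appears in its statement.

**Lemma 4.1.** *Let $k,n\ge1$, $0<\epsilon<1$ and $J=\lceil(2/\delta)\log(2/\epsilon^2)\rceil$. Let $F$ be an event on which some time in $[\tau_{k+n},\infty)$ is costly. Put*

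$$\omega_i=\sup_X\ \mathbb P\left(F\cap\{|C-X|\le\epsilon\gamma^{\tau_i}\}\right),$$

*where $X$ ranges over the $\mathcal F_{\tau_i}$-measurable random variables. Then*

$$\mathbb P(F)\le(1-q)^k+k\epsilon+k(J+1)(1-q)^n+\sum_{i<k}\omega_i.\tag{4.2}$$

*Proof.* We first show that the cost is likely to exceed one of the guarantees. Let

$$B_i=\{\tau_i<\infty,\ y_{\tau_i}\le w_{\tau_j}\text{ for all }j<i\}\in\mathcal F_{\tau_i}.$$

These events decrease, because $y_t$ is nondecreasing. On $B_{i+1}$ we have $C\le w_{\tau_i}+\gamma^{\tau_{i+1}}<w_{\tau_i}+\delta\gamma^{\tau_i}$. Since $\tau_i$ is exposed, $\mathbb P(B_{i+1})\le(1-q)\mathbb P(B_i)$, and so $\mathbb P(B_k)\le(1-q)^k$. On $F\setminus B_k$ we have $C>w_{\tau_i}$ for some $i<k$. It remains to prove, for each $i<k$, that

$$\mathbb P(F\cap\{C>w_{\tau_i}\})\le(J+1)(1-q)^n+\omega_i+\epsilon.\tag{4.3}$$

Write $\tau=\tau_i$ and $w=w_\tau$. Fix $T<\infty$, and let $F_T$ be the part of $F$ on which some time in $[\tau_{k+n},T)$ is costly. By Lemma 3.1 we can choose $u\in\mathcal U$ so that

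$$G=\left\{R^f_t(u)\le\delta\gamma^t/2\ \text{ and }\ R^g_t(u)\le\gamma^t\ \text{ for all }t<T\right\}$$

has probability as close to one as we wish. Let $(x_j)$ be the grid from $w$. Its points are $\mathcal F_\tau$-measurable. We split $F_T\cap G\cap\{C>w\}$ into three parts.

*(a) $C\le x_J$.* Take a costly $t\in[\tau_{k+n},T)$. On $G$, Lemma 3.3 shows that $I_t$ lies in no interval $[x_{j-1},x_j]$. As $I_t$ contains $C\in(x_0,x_J]$, it must contain one of $x_0,\dots,x_J$. For that point, $|C-x_j|\le\gamma^t\le\gamma^{\tau_{i+n}}$. The times $\tau_i,\dots,\tau_{i+n}$ are dispersed by Lemma 3.2. By Lemma 3.4, this part has probability at most $(J+1)(1-q)^n$.

*(b) $x_J<C\le x_J+\epsilon\gamma^\tau$.* This part has probability at most $\omega_i$.

*(c) $C>x_J+\epsilon\gamma^\tau$.* Here $x_J<1$. Since $(1+\delta)^J\ge e^{J\delta/2}\ge2/\epsilon^2$,

$$u(C)-u(y_\tau)\ge\epsilon\gamma^\tau u'(x_J)\ge2\gamma^\tau u'(w)/\epsilon.$$

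The event $\{\tau<\infty,\ R_\tau^g(u)\le\gamma^\tau\}$ belongs to $\mathcal F_\tau$ and contains $F_T\cap G$. On it, (3.1) gives

$$\mathbb E[u(C)-u(y_\tau)\mid\mathcal F_\tau]\le u(w)-u(y_\tau)+\gamma^\tau\le2\gamma^\tau u'(w).$$

The variable $u(C)-u(y_\tau)$ is nonnegative, so the conditional Markov inequality bounds the probability of this part by $\epsilon$.

None of the three bounds depends on $u$ or $T$. Let $\mathbb P(G)\to1$, and then let $T\to\infty$, to obtain (4.3). ∎

**Theorem 4.2.** *Let $\pi$ be efficient, and let $k,T\ge1$ be integers.*

*(i) $N_\infty<\infty$ almost surely.*

*(ii) We have*

$$\mathbb P\{N_T>2km\}\le\frac{6k^2}{\delta}\left(1+T\log\frac1\gamma\right)(1-q)^k.$$

*(iii) If every time is dispersed, then*

$$\mathbb P\{N_\infty>2km\}\le\frac{6k^2}{\delta}\left(1+km\log\frac1\gamma\right)(1-q)^k.$$

*Proof.* (i) By (4.1), Lemma 4.1 applies to $F=\{N_\infty=\infty\}$ for all $k$ and $n$. Letting $n\to\infty$ gives

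$$\mathbb P(F)\le(1-q)^k+k\epsilon+\sum_{i<k}\omega_i.$$

For each $r$, Lemma 3.4 gives

$$\omega_i\le(1-q)^r+\mathbb P\left(F\cap\{\gamma^{\tau_{i+r}}<\epsilon\}\right).$$

All the $\tau_j$ are finite on $F$, so $\omega_i\to0$ as $\epsilon\to0$. Thus $\mathbb P(F)\le(1-q)^k$ for every $k$.

(ii) Take $F=\{N_T>2km\}$, $n=k$ and $\epsilon=\gamma^T(1-q)^k$. On $F$ we have $\tau_{i+k}<T$ for $i<k$, so $\epsilon\gamma^{\tau_i}\le\gamma^{\tau_{i+k}}$. Lemma 3.4 gives $\omega_i\le(1-q)^k$, and (4.2) yields $\mathbb P(F)\le k(J+4)(1-q)^k$. Using $-\log(1-q)\le2q\le\delta\le1/2$,

$$J+4\le5+4k+\frac{2\log2+4T\log(1/\gamma)}{\delta}\le\frac{6k}\delta\left(1+T\log\frac1\gamma\right).$$

(iii) Take $F=\{N_\infty>2km\}$, $n=k$ and $\epsilon=\gamma^{km}(1-q)^k$. Lemma 3.4 now applies to the times $\tau_i+jm$, $0\le j\le k$, and again gives $\omega_i\le(1-q)^k$. The calculation in (ii) applies with $km$ in place of $T$. ∎

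### 4.2. Reaching the risk-neutral turnpike.

Theorem 4.2 allows a policy to avoid exposure forever and to remain costly throughout. The next result excludes this when risk cannot be removed.

**Theorem 4.3.** *Suppose $\pi$ is efficient and every time is dispersed. Almost surely, there are infinitely many $n$ such that no time in $[n,n^2]$ is costly.*

*Proof.* For $r\ge1$, let $F_r$ be the event that $[n,n^2]$ contains a costly time for every $n\ge r$. These events increase with $r$, so it suffices to show that $\mathbb P(F_r)\to0$.

Put $n_j=r+\lceil j^{1/3}\rceil$ for $j\ge0$. Take $u\in\mathcal U$ and its grid from $0$. By Lemma 3.4 with the times $0,m,2m,\dots$, the event

$$B=\{|C-x_j|\le\gamma^{n_j}\text{ for some }j\ge0\}$$

has probability at most $\epsilon_r=\sum_j(1-q)^{\lfloor n_j/m\rfloor}$. This series converges, and $\epsilon_r\to0$ as $r\to\infty$.

Off $B$ there is a $j\ge1$ with $x_{j-1}<C<x_j$, and then $I_t\subset[x_{j-1},x_j]$ for all $t\ge n_j$. On $F_r\setminus B$, apply Lemma 3.3 at a costly time in $[n_j,n_j^2]$. It gives

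$$\sum_t2^{-t}R_t^f(u)_+\ \ge\ b_r:=\inf_{j\ge1}\ \tfrac34\delta(\gamma/2)^{n_j^2}(1+\delta)^{j-1}.$$

The constant $b_r$ is positive because $n_j^2=o(j)$, and it does not depend on $u$. By Lemma 3.1, the expectation of the left side can be made arbitrarily small. Hence $\mathbb P(F_r)\le\epsilon_r$. ∎

When $\pi$ is optimal for a given utility, we also get a rate. It depends on the utility only through its extreme slopes.

**Theorem 4.4.** *Suppose $\pi$ minimizes $\mathbb Eu(C^\pi)$, where $u$ is convex on $[0,1]$ with all difference quotients in $[1,\kappa]$. For every integer $k\ge0$,*

$$\mathbb P\{N_\infty>km\}\le\frac{2\log\kappa}{\delta}(1-q)^k.$$

*If every time is dispersed, the same bound holds for the probability that some time $t\ge km$ is costly.*

*Proof.* The policy is efficient by Lemma 2.3(ii). Also $R^f_t(u)\le0$ almost surely, since otherwise deviating on $\{R_t^f(u)>0\}$ would improve on $\pi$.

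Fix $T$. A Bernstein polynomial of $u$ of high degree gives $\tilde u\in\mathcal U$ with $\tilde u'\le\kappa$ and $\|\tilde u-u\|_\infty\le\delta\gamma^T/4$. Then $R_t^f(\tilde u)\le\delta\gamma^t/2$ for $t<T$. In the grid of $\tilde u$ from $0$, at most $(2/\delta)\log\kappa$ indices $j\ge1$ have $x_j<1$. By Lemma 3.3, the window of each costly $t<T$ contains one of these points.

For the first claim, use (4.1) and apply Lemma 3.4 to each of these points with the times $\tau_0,\dots,\tau_k$. For the second, use the times $0,m,\dots,km$. Finally let $T\to\infty$. ∎

## 5. Finite MDPs.

From now on $\mathbb S$ and $\mathbb A$ are finite. We first turn the preceding bounds into statements about exactly optimal actions, and then give a condition on the MDP that makes every time dispersed.

### 5.1. The two Bellman equations.

Call $s'$ a *successor* of $(s,a)$ if $Q(s'\mid s,a)>0$. Let $V$ and $W$ be the unique solutions of

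$$V(s)=\min_{a\in A(s)}\Big\{c(s,a)+\gamma\sum_{s'}Q(s'\mid s,a)V(s')\Big\},\qquad W(s)=\min_{a\in A(s)}\Big\{c(s,a)+\gamma\max_{s'}W(s')\Big\},$$

where the maximum is over successors. Let $A_N(s)$ and $A_W(s)$ be the respective sets of minimizers. Let $f$ select from $A_N(s)$, and let $g$ randomize uniformly over $A_W(s)$.

For a successor $s'$ of $(s,a)$, put $d(s,a,s')=c(s,a)+\gamma W(s')-W(s)$. Then

$$w_{t+1}-w_t=\gamma^td(s_t,a_t,s_{t+1}),\qquad w_t\to C.$$

The quantity $\bar d(s,a)=\max_{s'}d(s,a,s')$ is nonnegative, and it vanishes exactly when $a\in A_W(s)$. Under $g$ the sequence $w_t$ is therefore nonincreasing, so $W$ has the property required in Subsection 2.3.

Let $p$ be the least positive transition probability. For any policy and any $n\ge1$,

$$\mathbb P\left\{C_t\ge W(s_t)+\bar d(s_t,a_t)-\gamma^n\mid\mathcal F_t\right\}\ge p^n.\tag{5.1}$$

Indeed, with probability at least $p^n$, each of the next $n$ transitions goes to a successor maximizing $W$. In that case $w_{t+n}\ge w_t+\gamma^t\bar d(s_t,a_t)$, and we always have $C\ge w_{t+n}-\gamma^{t+n}$.

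Let $\Delta\in(0,1]$ be a lower bound on the nonzero values of $|d|$ and of $c(s,a)+\gamma\sum_{s'}Q(s'\mid s,a)V(s')-V(s)$. Choose $n_1$ with $\gamma^{n_1}\le\Delta/2$, and set $q_0=p^{n_1}$. If $\delta\le\Delta/2$ and $q\le q_0$, then (5.1) and the optimality of $V$ give

$$a_t\notin A_W(s_t)\ \Rightarrow\ t\text{ is exposed},\qquad a_t\notin A_N(s_t)\ \Rightarrow\ t\text{ is costly}.\tag{5.2}$$

In particular, $M_T\le N_T$ for all $T\le\infty$.

### 5.2. Riskless states.

Call a state $s$ *riskless* if $\mathbb P_s^g\{C=W(s)\}=1$. Equivalently, no transition with $d<0$ can occur from $s$ onward when only actions in $A_W$ are used. Once $W$ is known, this is a graph reachability test.

**Assumption 5.1.** *No state is riskless.*

This assumption does not prevent a policy from making the total cost certain, for instance by wasting money after good outcomes. It also does not prevent a policy from postponing all risk for a long time. We show that efficient policies do neither. The reason is that a postponed gamble can be replaced by a better one that starts at once.

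**Lemma 5.2.** *Under Assumption 5.1 there is a $\lambda_0\in(0,1)$ with the following property. For every state $s$, policy $\pi'$ and $0<\lambda\le\lambda_0$, there is a policy $\pi''$ such that*

$$Z''\le_{st}\lambda Z'\qquad\text{and}\qquad\mathbb EZ''<\lambda\,\mathbb EZ'.$$

*Here $Z'$ and $Z''$ have the laws of $C-W(s)$ under $\mathbb P_s^{\pi'}$ and $\mathbb P_s^{\pi''}$.*

*Proof.* Under $g$, a transition with $d<0$ is reachable from every state of a finite Markov chain, so one occurs almost surely. Thus $\mathbb P_s^g\{C<W(s)\}=1$ for all $s$. Choose $\lambda_0\in(0,\Delta)$ such that $\mathbb P_s^g\{C>W(s)-\lambda_0\}\le q_0$ for all $s$.

Run $\pi'$ from $s$, and let $\sigma$ be the first $r$ at which $w_r<w_0$ or $a_r\notin A_W(s_r)$. Before $\sigma$ we have $w_r=w_0$. If $\sigma=\infty$ almost surely, then $Z'=0$ and we take $\pi''=g$. Otherwise let $\pi''$ follow $\pi'$ until $\sigma$, discard $a_\sigma$, and continue with $g$. We compare the two costs conditionally on the common history up to $\sigma$.

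If $\sigma=\infty$, both $Z'$ and $Z''$ are zero.

If $\sigma=r$ and $w_r<w_0$, then $w_{r-1}=w_0$, and

$$Z''\le-\Delta\gamma^{r-1}<-\lambda\gamma^{r-1}\le\lambda Z'.$$

The remaining case is $\sigma=r$, $w_r=w_0$ and $a_r\notin A_W(s_r)$. Then $\lambda Z'\ge-\lambda\gamma^r$, and (5.1) shows that $\lambda Z'>0$ with probability at least $q_0$. On the other hand, $Z''\le0$, and $Z''>-\lambda\gamma^r$ with probability at most $q_0$. Hence $Z''\le_{st}\lambda Z'$ conditionally. The two conditional laws differ, so their means are strictly ordered.

Averaging over the history proves both claims. ∎

**Lemma 5.3.** *Under Assumption 5.1, if $\delta$ and $q$ are small enough, depending only on the MDP, then every time is dispersed under every efficient policy.*

*Proof.* Choose $n_0$ with $\gamma^{n_0}\le\lambda_0$, and put $\ell=n_0|\mathbb S|$. Fix an efficient $\pi$ and a time $t$. We first prove that

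$$\mathbb P\{w_r\ne w_t\text{ for some }t<r\le t+\ell\mid\mathcal F_t\}\ge p^\ell.\tag{5.3}$$

A *node* is a history $h=(s_0,a_0,\dots,s_r,a_r)$ of positive probability with $r\le t+\ell$. The *continuation* at $h$ is the policy that starts from $s_r$, plays $a_r$, and then acts as $\pi$ does after $h$. For $u\in\mathcal U$, write $U(h)=\mathbb E[u(C)\mid h]$.

Call two nodes $h,h'$ at times $r$ and $r'\ge r+n_0$ a *repetition* if they end in the same state and have the same guarantee $w$. Apply Lemma 5.2 to the continuation at $h'$, with $\lambda=\gamma^{r'-r}$. Given $h'$, the total cost has the law of $w+\gamma^r\lambda Z'$. The deviation $(r,\pi'')$ at $h$ gives $w+\gamma^rZ''$. Since $u(x)-x$ is nondecreasing and there are finitely many repetitions, there is a $b>0$ such that

$$\mathbb Eu(w+\gamma^rZ'')\le U(h')-b$$

for all repetitions and all $u\in\mathcal U$.

Set $\zeta=b/(\ell+2)$. Consider the deviations just constructed, together with the deviations to the continuation at each node, made at the time of that node. This is a finite list. By Lemma 3.1, we can choose $u$ so that all its gains are at most $\zeta$ at every node. Then

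$$U(h)\le U(h')-b+\zeta\quad\text{for every repetition }h,h'.\tag{5.4}$$

Moreover, the values of $U$ at two nodes that differ only in the last action are within $\zeta$ of each other.

Each node $h$ before time $t+\ell$ has a successor state $s'$ with $\mathbb E[u(C)\mid h,s']\le U(h)$. If the process moves to $s'$, then $U$ rises by at most $\zeta$, whichever action is drawn there. Thus, with conditional probability at least $p^\ell$, $U$ rises by at most $\zeta$ in each of the $\ell$ steps after $t$.

Suppose $w_r$ were constant for $t\le r\le t+\ell$ along such a path. Two of the times $t,t+n_0,\dots,t+\ell$ share a state, so they would give a repetition with $U(h')\le U(h)+\ell\zeta$. This contradicts (5.4), and (5.3) follows.

Now put $\epsilon=\Delta\gamma^\ell/3$, choose $n$ with $\gamma^n\le\epsilon$, and let $q_1=\min\{\epsilon,p^n\}$. By (5.1) and Lemma 3.2, for every $r$,

$$\mathbb P\{C\ge w_r-\epsilon\gamma^r\mid\mathcal F_r\}\ge q_1,\qquad\mathbb P\{C\le w_r+\epsilon\gamma^r\mid\mathcal F_r\}\ge q_1.\tag{5.5}$$

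On the event in (5.3), the first change of $w_r$ has size at least $3\epsilon\gamma^t$. One of its two signs occurs with conditional probability at least $p^\ell/2$. If it is the positive sign, apply (5.5) at the time of the change and at time $t$ to get

$$\mathbb P\{C\ge w_t+2\epsilon\gamma^t\mid\mathcal F_t\}\ge q_1p^\ell/2,\qquad\mathbb P\{C\le w_t+\epsilon\gamma^t\mid\mathcal F_t\}\ge q_1.$$

The negative sign gives the mirror image of these bounds. In both cases $t$ is dispersed when $\delta\le2\epsilon$ and $q\le q_1p^\ell/2$. ∎

### 5.3. The two-turnpike theorem.

We can now bound the number of exceptions $M_T$ defined in (1.2).

**Theorem 5.4.** *For each finite discounted MDP there are constants $K<\infty$ and $\alpha\in(0,1)$ such that the following hold for every initial distribution, every efficient policy, and all integers $T\ge1$ and $k\ge0$.*

*(i) Almost surely $M_\infty<\infty$. Thus either $a_t\in A_N(s_t)$ for all large $t$, or $a_t\in A_W(s_t)$ for all large $t$.*

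*(ii) $\mathbb P\{M_T>k\}\le KT\alpha^k$. Consequently $\mathbb E[M_T]=O(\log T)$, uniformly over efficient policies.*

*Under Assumption 5.1, the following also hold.*

*(iii) $\mathbb P\{M_\infty>k\}\le K\alpha^k$.*

*(iv) If every $A_W(s)$ is a singleton, then almost surely $a_t\in A_N(s_t)$ for all large $t$.*

*(v) If the policy is optimal for a convex utility with difference quotients in $[1,\kappa]$, then*

$$\mathbb P\{a_t\notin A_N(s_t)\text{ for some }t\ge k\}\le K\alpha^k\log\kappa.$$

*Proof.* Choose $\delta$ and $q$ small enough for (5.2) and, under Assumption 5.1, for Lemma 5.3. Parts (i)–(iii) follow from Theorem 4.2, with the polynomial factors in $k$ absorbed by taking $(1-q)^{1/(2m)}<\alpha<1$. The bound on the expectation follows by summing $\min\{1,KT\alpha^k\}$ over $k$. Part (v) follows from Theorem 4.4.

In (iv), $g$ is deterministic. By (i), it suffices to work on the events $F_r=\{a_t=g(s_t)\text{ for all }t\ge r\}$. Let $\mathbb P'$ be the law of the policy that follows $\pi$ before time $r$ and $g$ afterwards. The inequality $\mathbb P(F_r\cap B)\le\mathbb P'(B)$ holds for cylinder sets $B$, and hence for all events.

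Under $\mathbb P'$, almost surely each state is visited either finitely often or with positive limiting frequency. The same therefore holds $\mathbb P$-almost surely on $F_r$. If such a path has $a_t\notin A_N(s_t)$ infinitely often, then some state with $g(s)\notin A_N(s)$ has positive limiting frequency. By (5.2), $[n,n^2]$ then contains a costly time for all large $n$. This has probability zero by Theorem 4.3. ∎

The additional hypotheses in (iii)–(v) are generic in the following sense.

**Lemma 5.5.** *Fix $\gamma$ and $Q$, and suppose every state-action pair has at least two successors. For Lebesgue-almost every cost vector $c$, no state is riskless and every $A_W(s)$ is a singleton.*

*Proof.* Suppose $s$ is riskless, and let $\phi$ be a deterministic stationary policy selecting from $A_W$. Write $Q_\phi$ and $c_\phi$ for its transition matrix and cost vector. Its total cost from $s$ is constant. Two distinct successors of $(s,\phi(s))$ therefore have equal entries in the vector $(I-\gamma Q_\phi)^{-1}c_\phi$. This is one of finitely many nontrivial linear equations in $c$.

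Next suppose $a\ne a'$ both lie in $A_W(s)$. Then $W$ also solves the worst-case equation of the model with $(s,a)$ deleted, whose solution does not depend on $c(s,a)$. Given the other costs, the tie can thus occur for only one value of $c(s,a)$. Fubini's theorem completes the proof. ∎

*Remark 5.6.* Under the hypotheses of (iv), the worst-case optimal policy $g$ is itself inefficient whenever it reaches a recurrent state at which it is not risk-neutral optimal. Some other policy then has a smaller mean and is at least as good for every increasing convex utility.

## 6. Illustrations and sharpness.

We now show that the logarithm, the geometric tail and the convexity assumption are all needed.

The examples are played in rounds of two periods. An action at a cost-free decision state leads to a random outcome state, which charges the cost $X_r$ of the round and returns to the decision state. We take $\gamma=1/10$ and put

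$$\beta=\gamma^2=1/100,\qquad\theta=\beta/(1-\beta)=1/99.$$

Up to a positive affine change, the total cost is $\sum_r\beta^rX_r$, and we work on this scale.

In the *betting model*, the action is a stake $a\in\{0,1,2\}$ and the round costs $a\xi$, where $\xi$ equals $1$ or $-2$ with equal probability. At the decision state, $A_W=\{0\}$ and $A_N=\{2\}$. Every stake of $1$ is therefore an exception.

**Theorem 6.1.** *In the betting model, for each $n\ge1$, there is a piecewise linear convex utility with slopes in $[1,100^{2^n}]$ under which every optimal policy has $M_T=n$ almost surely for $T=2^{n+1}$.*

Thus the order $\log T$ in Theorem 5.4(ii) is sharp, and (iii) fails without Assumption 5.1. The order $\log\log\kappa$ that Theorem 4.4 gives for $\mathbb E[N_\infty]$ is sharp as well.

*Proof.* For $1\le k\le n$, let $r_k=2^n-2^{n-k+1}$, $\ell_k=\beta^{r_k}$ and $\Sigma_k=\sum_{j=k}^n\ell_j$. Set $r_0=-1$, $r_{n+1}=\infty$ and $\Sigma_{n+1}=0$. Let $\pi^*$ stake $1$ in rounds $r_1,\dots,r_n$ and $0$ in all other rounds.

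The possible costs of $\pi^*$ are the $2^n$ points $\sum_k\ell_k\xi_k$ with $\xi_k\in\{1,-2\}$. They are ordered lexicographically, because $\Sigma_{k+1}\le\theta\ell_k$. Let $u$ have slope $1$ to the left of all these points, and let its slope be multiplied by $100$ at each of them. We show that a first departure from $\pi^*$, followed by any continuation, is strictly worse than staying with $\pi^*$. Conditioning on the first departure then shows that every optimal policy agrees with $\pi^*$ almost surely, which proves the theorem.

Consider a round $r$ with $r_{k-1}<r\le r_k$, reached under $\pi^*$ with accumulated cost $x$. Put $\ell=\beta^r$. The remaining outcomes of $\pi^*$ form a cluster of consecutive kinks, the largest of which is $b=x+\Sigma_k$. Each later round has conditional expected cost at least $-1$ under any policy. By Jensen's inequality, staking $a$ now gives expected utility at least

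$$L(a)=\tfrac12u\big(x+(a-\theta)\ell\big)+\tfrac12u\big(x-(2a+\theta)\ell\big).$$

*Suppose $r<r_k$.* Then $0\le b-x\le\theta\ell$, and $\pi^*$ has value at most $u(b)$. Let $S$ be the left slope of $u$ at $b$. For $a\in\{1,2\}$,

$$2\big(L(a)-u(b)\big)\ge S\ell\big[100(a-2\theta)-(2a+2\theta)\big]>0.$$

*Suppose $r=r_k$.* The cluster has a lower half and an upper half, each with $2^{n-k}$ kinks and diameter $3\Sigma_{k+1}$. The point $x$ lies in the gap between them, where $u$ has a constant slope $S$. On both halves, $u$ exceeds its tangent at $x$ by at most

$$3\Sigma_{k+1}\cdot100^{2^{n-k}-1}S\le3\theta S\ell.$$

Here we used $\Sigma_{k+1}\le\ell\beta^{2^{n-k}}/(1-\beta)$. The conditional mean cost of $\pi^*$ is at most $x-\ell/2$, so its value is at most $u(x)-(1/2-3\theta)S\ell$.

Stake $0$ is worse, because $L(0)\ge u(x)-\theta S\ell$. For stake $2$, note that $x\le b\le x+(1+\theta)\ell$, and that the slope beyond $b$ is at least $100S$. Hence

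$$2\big(L(2)-u(x)\big)\ge S\ell\big[100(1-2\theta)-(4+\theta)\big]>0,$$

and stake $2$ is worse too. ∎

*Example 6.2 (the geometric tail is needed).* Offer three actions whose equally likely round costs are $\{-1,-2\}$, $\{0,-4\}$ and $\{2,-7\}$. Only the first is worst-case optimal, only the third is risk-neutral optimal, and no state is riskless.

Let $u(x)=\max\{x,2x\}$. When the accumulated cost is zero, the one-round expected utilities, in units of $\beta^r$, are $-3/2$, $-2$ and $-3/2$. Later rounds change each value by an amount in $[-14\theta,4\theta]$, and $18\theta<1/2$. So every optimal policy uses the middle action while the accumulated cost is zero. It follows that $\mathbb P\{M_\infty\ge k\}\ge2^{1-k}$ for all $k\ge1$. Neither the number of exceptions nor the time to reach the risk-neutral turnpike has a sure bound.

*Example 6.3 (convexity is needed).* Chance constraints are also treated in [11], and imposing one at every threshold replaces $\le_{icx}$ in (1.1) by $\le_{st}$. In the betting model, let $Y$ be the cost of always staking $1$, and suppose $C^\pi\le_{st}Y$. Under any policy, the rounds after the first contribute an amount in $[-4\theta,2\theta]$.

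The first stake is almost surely not $2$, since $2-4\theta>1+\theta=\max Y$. A first stake of $0$ makes $C^\pi\le-1$ impossible, while a first stake of $1$ gives this event probability exactly $1/2$. As $\mathbb P\{Y\le-1\}=1/2$, the first stake must be $1$ almost surely.

The two outcomes of the first round place both $C^\pi$ and $Y$ on opposite sides of $-1$. Dominance therefore holds conditionally on each outcome, and the argument repeats. The only feasible behavior is to stake $1$ forever, so $M_T$ grows linearly.

## 7. Conclusion.

The solutions of dominance-constrained MDPs share a structure that does not depend on the benchmark. Apart from $O(\log T)$ expected exceptions in $T$ periods, they use worst-case optimal actions and then risk-neutral optimal actions. Without riskless states the expected number of exceptions is uniformly bounded. The same holds for convex expected utility, for mean-risk criteria, and for a suitable choice of CVaR-optimal policy. It fails for first-order dominance.

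We have not optimized the constants in Theorem 5.4, which deteriorate quickly as $\gamma\to1$ or $p\to0$. We do not know whether uniqueness of worst-case optimal actions can be dropped from part (iv) when no multiplier exists. It also remains open which MDPs with riskless states attain the logarithm.
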